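\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bS}{\mathbf{S}}

\title{A Short Proof of Corrected Generalization Bounds\\ for Vicinal Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vicinal risk minimization (VRM) averages the loss over a vicinity of each training point. \citet{ZHT} stated a generalization bound for VRM in terms of an expected covering number and a bias $\Omega_\nu$ evaluated on a minimum cover. We show that this statement is false, and we give short proofs of corrected versions. When the cover does not depend on the sample, as the original argument tacitly requires, one application of Jensen's inequality gives the intended bound with better constants. For an arbitrary minimum cover, we obtain a bound with the same $\Omega_\nu$, the same radius and the same square-root form, with the covering number measured on independent rather than optimally matched sample pairs. Both proofs quote only Hoeffding's lemma. Finally, we show that the matched covering number also controls generalization in every case, although we prove this only at a slower rate.
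\end{abstract}

\noindent\textbf{Keywords:} vicinal risk minimization, generalization bound, covering number, symmetrization

\section{Introduction}

Let $\mathrm P$ be an unknown distribution on a set $\mathcal Z\subset\mathbb R^K$ of input--output pairs, and let $\F$ be a class of loss functions $f:\mathcal Z\to[a,b]$. Put $L:=b-a>0$. A learner observes an i.i.d.\ sample $\bZ=(\z_1,\dots,\z_N)$ from $\mathrm P$ and seeks a function whose expected risk $\R f:=\int f\,d\mathrm P$ is small.

\subsection{Vicinal Risk Minimization Principle}

The VRM principle \citep{Vapnik,Chapelle} attaches to every point $\z$ a probability distribution $\mathrm V(\cdot\,|\,\z)$ on $\mathcal Z$, and minimizes
\[
\R_\nu f:=\frac1N\sum_{n=1}^N\phi(f,\z_n),\qquad \phi(f,\z):=\int f\,d\mathrm V(\cdot\,|\,\z)\in[a,b].
\]
Taking $\mathrm V(\cdot\,|\,\z)=\delta_\z$ gives empirical risk minimization. The quantity to be bounded is
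\[
\Delta:=\sup_{f\in\F}\{\R f-\R_\nu f\}.
\]

\subsection{Generalization Bounds for VRM}\label{sec:earlier}

The main theorem of \citet[Section 4.1]{ZHT} involves a bias $\Omega_\nu$ and an expected covering number $M^\dagger$. Both are taken at radius $\xi/4$, and we recall them in Section~\ref{sec:pairs}. For $t\in(0,1)$, write
\[
B_c(m):=4\Omega_\nu+\sqrt{\frac{cL^2\log(2m/t)}{N}}.
\]
The theorem asserts that, whenever $\xi>0$ and $N\ge 8L^2/\xi^2$,
\begin{equation}\label{eq:claim}
\mathbb P\{\Delta\le B_{32}(M^\dagger)\}\ge 1-t.
\end{equation}
It is printed with $L$ in place of $L^2$. We treat this as a misprint, since the tail estimate in its proof and its corollary both contain the square. Our counterexamples have $L=1$ and apply to either reading.

The original proof combines a symmetrization inequality for probabilities, a discretization, a union bound and a shifted Hoeffding inequality, and then inverts the tail estimate. Two steps are problematic. The inversion imposes the relation
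\begin{equation}\label{eq:cal}
\xi=B_{32}(M^\dagger),
\end{equation}
which is missing from the statement. Moreover, the union bound treats the members of the cover as fixed functions, although they are selected after the samples are drawn.

Among later works, \citet{Chen} give Rademacher bounds for group-based data augmentation with a bias due to approximate invariance, \citet{Zhu} estimate the Rademacher complexity of a linear vicinal model, and \citet{Bouyahia} bound the expected gap under augmentation by information-theoretic quantities. These bounds do not involve $\Omega_\nu$, and we know of no later proof or correction of \eqref{eq:claim}.

\subsection{Overview of Main Results}

No proof of \eqref{eq:claim} as stated can exist. It fails for a class with one element, and it can fail even under \eqref{eq:cal} (Proposition~\ref{pro:false}). We prove the following in its place.
\begin{itemize}
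\item If the cover is non-random, then \eqref{eq:claim} holds under \eqref{eq:cal}, and more generally whenever $\xi\le3B_{32}(M^\dagger)$ (Theorem~\ref{thm:fixed}). The proof consists of two displayed inequalities.
\item For every minimum cover, $\Delta$ is at most $\Omega_\nu+3\xi/4$ plus a square-root term with constant $25/2$ (Theorem~\ref{thm:main}). Here $M^\dagger$ is replaced by its analogue $M$ for independent pairs.
\end{itemize}
The simplification comes from working with exponential moments of centered quantities. This removes the symmetrization of probabilities, the shifted concentration inequality and the condition on $N$. It also leaves $\xi$ and $t$ free of each other. Unlike the usual Rademacher route, it needs no bounded-difference inequality.

We fall short in one respect that the counterexamples do not explain: for sample-dependent covers, we do not obtain the square-root rate with $M^\dagger$ itself. Theorem~\ref{thm:matched}, a complement on which no other result depends, gives a slower rate.

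The tools are classical. Testing a selected function on a ghost sample goes back to \citet{VC}. Symmetrization followed by an empirical $\ell_1$ cover is the method of \citet{Pollard}; see also \citet[Lemma 2.3.1 and Theorem 2.4.3]{VW}. Averaging out a ghost sample by convexity is used by \citet{Panchenko}, and bounding a maximum by a sum of exponentials is the argument of the finite class lemma of \citet{Massart}. Our contribution is their application to $\Omega_\nu$, the counterexamples, and Theorem~\ref{thm:matched}.

Section~\ref{sec:pairs} fixes the definitions, Section~\ref{sec:main} states the results, and Section~\ref{sec:end} concludes. Appendix~\ref{app:ineq} collects the auxiliary inequalities, and Appendix~\ref{app:proofs} contains the proofs.

\section{Ghost Samples and Difference Function Classes}\label{sec:pairs}

Let $\bZ'=(\z'_1,\dots,\z'_N)$ be an independent copy of $\bZ$. We pair the two samples in two ways, of which the second is due to \citet{ZHT}.

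\begin{definition}[Sample Pairs]
The \emph{independent pairs} are $\bS=(\s_n)_{n\le N}$ with $\s_n=(\z'_n,\z_n)$. The \emph{matched pairs} are $\bS^\dagger=(\s_{[n]})_{n\le N}$ with $\s_{[n]}=(\z'_{\pi_*(n)},\z_n)$, where the permutation $\pi_*$ minimizes $\sum_n\|\z'_{\pi(n)}-\z_n\|_2$.
\end{definition}

The \emph{difference function class} $\cP$ consists of the functions $p_f(\z',\z):=f(\z')-\phi(f,\z)$ with $f\in\F$. They take values in $[-L,L]$. Their means and sample means are
\[
\mu(p_f):=\R f-\R\phi(f,\cdot),\qquad
\widehat\mu(p):=\frac1N\sum_{n=1}^Np(\s_n)=\frac1N\sum_{n=1}^Np(\s_{[n]}).
\]
The last equality holds because reordering $\bZ'$ does not change $\sum_nf(\z'_n)$.

For an $N$-tuple $\mathbf T=(\mathbf t_n)$ of pairs, an \emph{$\varepsilon$-cover on $\mathbf T$} is a subset of $\cP$ that contains, for each $p\in\cP$, some $q$ with $\frac1N\sum_n|p(\mathbf t_n)-q(\mathbf t_n)|\le\varepsilon$. The least size of such a cover is denoted by $\mathcal N(\cP,\varepsilon,\ell_1(\mathbf T))$. It is finite because $\cP$ is bounded.

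\begin{definition}[Bias and Expected Covering Numbers]
Given $\xi>0$, let $\Lambda$ be a $\xi/4$-cover on $\bS^\dagger$ of minimum size, and set
\[
\Omega_\nu:=\max_{q\in\Lambda}\mu(q),\qquad
M^\dagger:=\E\,\mathcal N(\cP,\xi/4,\ell_1(\bS^\dagger)),\qquad
M:=\E\,\mathcal N(\cP,\xi/4,\ell_1(\bS)).
\]
\end{definition}

The mean in $\Omega_\nu$ is taken with $q$ held fixed, as in \citet[Section 4.2]{ZHT}. Thus $\Omega_\nu$ is random when $\Lambda$ is, and probabilities refer to both samples. Suprema and selections are assumed measurable, which can always be arranged for countable $\F$.

\section{Main Results}\label{sec:main}

We first state the corrected bounds and then show why a correction is needed. The three theorems hold for all $N\ge1$, $\xi>0$ and $t\in(0,1)$.

\subsection{Corrected Generalization Bounds for VRM}

We begin with the case in which the original union bound is justified.

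\begin{theorem}\label{thm:fixed}
If $\Lambda$ does not depend on the samples, then with probability at least $1-t$,
\begin{equation}\label{eq:fixed}
\Delta\le\Omega_\nu+\frac\xi4+\sqrt{\frac{L^2\log(M^\dagger/t)}{N}}.
\end{equation}
In particular, \eqref{eq:claim} holds whenever $\xi\le3B_{32}(M^\dagger)$.
\end{theorem}

Minimality is not used in the proof. Any fixed finite cover, such as a cover in the supremum norm, may serve as $\Lambda$, with $|\Lambda|$ in place of $M^\dagger$. The next theorem allows the cover to depend on the samples in any way.

\begin{theorem}\label{thm:main}
For every choice of $\Lambda$, with probability at least $1-t$,
\begin{equation}\label{eq:main}
\Delta\le\Omega_\nu+\frac{3\xi}4+\sqrt{\frac{25L^2\log(2M/t)}{2N}}.
\end{equation}
\end{theorem}

The bias is still a maximum over the finite matched cover rather than a supremum over $\F$, which was the aim of \citet{ZHT}. The right-hand side of \eqref{eq:main} equals $\frac34\xi+\frac14B_{200}(M)$. Since $\frac34B_8+\frac14B_{200}=B_{32}$, we recover the original form as follows.

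\begin{corollary}\label{cor:form}
Let $m\ge M$. On the event \eqref{eq:main},
\[
\xi\le B_{200}(m)\ \Longrightarrow\ \Delta\le B_{200}(m),
\qquad
\xi\le B_{8}(m)\ \Longrightarrow\ \Delta\le B_{32}(m).
\]
\end{corollary}

One admissible value is the uniform entropy number $m=\max_{\mathbf T}\mathcal N(\cP,\xi/4,\ell_1(\mathbf T))$. It dominates both $M$ and $M^\dagger$, so the change of pairing costs nothing in this distribution-free form.

For a given distribution, however, $M^\dagger$ may be smaller than $M$. The following bound uses only the original quantities.

\begin{theorem}\label{thm:matched}
Let $r:=\sqrt{\xi/(2L)}+\sqrt{2\log(2M^\dagger)/N}$. For every choice of $\Lambda$, with probability at least $1-t$,
\[
\Delta\le\Omega_\nu+\frac\xi4+36L\,r^{1/3}+2L\sqrt{\frac{\log(2/t)}N}.
\]
\end{theorem}

Hence, if $\xi\to0$ and $\log M^\dagger=o(N)$ as $N\to\infty$, the positive part of $\Delta-\Omega_\nu$ tends to zero in probability. This confirms the qualitative conclusion that $\Omega_\nu$ and the matched complexity together control generalization.

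\subsection{Analysis of the Original Bound}

\begin{proposition}\label{pro:false}
In each of the following situations there is an example with $[a,b]=[0,1]$, $N\ge8/\xi^2$ and $t\in(0,1)$ in which $\Delta>B_{32}(M^\dagger)$ almost surely:
\begin{enumerate}
\item[(i)] $\F$ has one element;
\item[(ii)] the minimum cover is unique and non-random, $\Omega_\nu=0$, and $\Delta=\xi/4$;
\item[(iii)] $\Lambda$ is a suitably chosen sample-dependent minimum cover, $\Omega_\nu$ is constant, and \eqref{eq:cal} holds.
\end{enumerate}
\end{proposition}

Part (i) shows that a negative bias cannot in general be counted four times. Part (ii) shows that the radius of the cover must be paid for. Its example works for arbitrarily large $N$, so the term $\xi/4$ in \eqref{eq:fixed} is optimal. Part (iii) shows that adding \eqref{eq:cal} to the hypotheses does not repair the statement for arbitrary minimum covers.

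\section{Conclusion}\label{sec:end}

The bound \eqref{eq:claim} is false, but the gap of VRM can be bounded by the bias on a finite cover, the radius of that cover and an entropy term. For a fixed cover this follows directly from Jensen's inequality and Hoeffding's lemma. A sample-dependent cover requires one symmetrization in addition. We leave open whether Theorem~\ref{thm:main} holds with $M^\dagger$ in place of $M$, possibly with larger absolute constants.

\appendix

\section{Useful Inequalities}\label{app:ineq}

\subsection{Symmetrization Inequality}

Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, independent of the samples, and put
\[
D:=\sup_{p\in\cP}\{\widehat\mu(p)-\mu(p)\},\qquad
W:=\sup_{p\in\cP}\frac1N\sum_{n=1}^N\sigma_np(\s_n).
\]

\begin{lemma}\label{lem:sym}
If $\Psi:\mathbb R\to\mathbb R$ is convex and nondecreasing, then $\E\Psi(D)\le\E\Psi(2W)$.
\end{lemma}

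\begin{proof}
Let $(\tilde\s_n)$ be an independent copy of $(\s_n)$. By Jensen's inequality,
\[
\E\Psi(D)\le\E\Psi\Big(\sup_p\frac1N\sum_n\big[p(\s_n)-p(\tilde\s_n)\big]\Big).
\]
Exchanging $\s_n$ and $\tilde\s_n$ preserves the joint law, so we may multiply the $n$th term by $\sigma_n$. The supremum is then at most $W+\widetilde W$, where $\widetilde W$ has the law of $W$. Finally, $\Psi(W+\widetilde W)\le\frac12\Psi(2W)+\frac12\Psi(2\widetilde W)$.
\end{proof}

\subsection{Concentration Inequalities}

Hoeffding's lemma \citep{Hoeffding} states that a centered random variable $X$ with values in an interval of length $l$ satisfies
\begin{equation}\label{eq:hoeffding}
\E e^{\lambda X}\le e^{\lambda^2l^2/8}\qquad(\lambda\in\mathbb R).
\end{equation}
For any random variable $X$ and any $m\ge1$, $v>0$ and $\delta\in(0,1)$, Markov's inequality at $\lambda=\sqrt{2\log(m/\delta)/v}$ gives
\begin{equation}\label{eq:markov}
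\E e^{\lambda X}\le m\,e^{\lambda^2v/2}\ \text{ for all }\lambda>0
\quad\Longrightarrow\quad
\mathbb P\big\{X>\sqrt{2v\log(m/\delta)}\big\}\le\delta.
\end{equation}

Two further facts are used only for Theorem~\ref{thm:matched}. The expected maximum of $m$ centered Gaussian variables with variances at most $v$ is at most $\sqrt{2v\log m}$ \citep[Section 2.5]{BLM}. If $X$ is a function of $k$ independent variables, and changing one of them changes $X$ by at most $c$, then $\mathbb P\{X>\E X+x\}\le e^{-2x^2/(kc^2)}$ for $x>0$ \citep{McDiarmid}.

\section{Proofs of Main Results}\label{app:proofs}

Since $\widehat\mu$ can be computed on $\bS^\dagger$, the covering property gives
\begin{equation}\label{eq:cover}
\widehat\mu(p)\le\frac\xi4+\max_{q\in\Lambda}\widehat\mu(q)
\le\Omega_\nu+\frac\xi4+\max_{q\in\Lambda}\{\widehat\mu(q)-\mu(q)\}\qquad(p\in\cP).
\end{equation}

\subsection{Proof of Theorem \ref{thm:fixed}}

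We have $\R f-\R_\nu f=\E[\widehat\mu(p_f)\mid\bZ]$, so $\Delta\le\E[\sup_p\widehat\mu(p)\mid\bZ]$. For fixed $q$, the difference $\widehat\mu(q)-\mu(q)$ is a sum of $2N$ independent centered terms, each confined to an interval of length $L/N$. For $\lambda>0$, Jensen's inequality, \eqref{eq:cover} and \eqref{eq:hoeffding} therefore give
\[
\E e^{\lambda(\Delta-\Omega_\nu-\xi/4)}\le\sum_{q\in\Lambda}\E e^{\lambda(\widehat\mu(q)-\mu(q))}\le|\Lambda|\,e^{\lambda^2L^2/(4N)}.
\]
As $|\Lambda|=M^\dagger$, \eqref{eq:markov} yields \eqref{eq:fixed}. The right-hand side of \eqref{eq:fixed} is at most $\frac14(\xi+B_{32}(M^\dagger))$, which proves the last assertion.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}

Given $\eta>0$, use $\bZ$ alone to choose $f$ with $\R f-\R_\nu f\ge\Delta-\eta$. Put $U:=\R f-\frac1N\sum_nf(\z'_n)$. By \eqref{eq:cover},
\[
\Delta-\eta\le\widehat\mu(p_f)+U\le\Omega_\nu+\frac\xi4+D+U.
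\]
Conditioning on $\bZ$ and using \eqref{eq:hoeffding}, we get $\E e^{\lambda U}\le e^{\lambda^2L^2/(8N)}$. Apply \eqref{eq:markov} and let $\eta\downarrow0$. With probability at least $1-t/2$,
\begin{equation}\label{eq:transfer}
\Delta\le\Omega_\nu+\frac\xi4+D+L\sqrt{\frac{\log(2/t)}{2N}}.
\end{equation}

To bound $D$, condition on $\bS$ and take a minimum $\xi/4$-cover $\Gamma$ on $\bS$. It does not depend on the signs, and $W\le\xi/4+\max_{q\in\Gamma}\frac1N\sum_n\sigma_nq(\s_n)$. Lemma~\ref{lem:sym}, followed by \eqref{eq:hoeffding} for the signs, gives for $\lambda>0$
\[
\E e^{\lambda(D-\xi/2)}\le\E\sum_{q\in\Gamma}\exp\Big(\frac{2\lambda}N\sum_n\sigma_nq(\s_n)\Big)\le M\,e^{2\lambda^2L^2/N}.
\]
By \eqref{eq:markov}, $D\le\xi/2+L\sqrt{8\log(2M/t)/N}$ with probability at least $1-t/2$. Insert this in \eqref{eq:transfer}, and use $M\ge1$ and $\sqrt8+\sqrt{1/2}=\sqrt{25/2}$.\hfill$\blacksquare$

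\subsection{Proof of Theorem \ref{thm:matched}}

Lemma~\ref{lem:sym} is not available for the dependent pairs $\bS^\dagger$. Instead, we move Gaussian weights along matchings and merge those that meet, much as lineages merge in the coalescent of \citet{Kingman}.

By translation and scaling, assume $[a,b]=[0,1]$. Let $\gamma_n,\tilde\gamma_n$ be independent standard Gaussian variables, independent of everything else. For $u\in[0,\infty)^N$ with $\sum_nu_n=N$, let $k(u)$ be the number of its nonzero entries, and define
\[
G_1(u):=\E\sup_f\frac1N\sum_n\gamma_n\sqrt{u_n}\,f(\z_n),\qquad
G_2(u):=\E\sup_f\frac1N\sum_n\gamma_n\sqrt{u_n}\,\phi(f,\z_n).
\]
By the Cauchy--Schwarz inequality, $G:=G_1+G_2$ satisfies $G(u)\le2\sqrt{k(u)/N}$.

\medskip\noindent\emph{Step 1: the cost of one matching.}
Let $v_n\ge0$ satisfy $\sum_nv_n\le N$. These weights may be random and may depend on the samples, but not on $\gamma$. Then
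\begin{equation}\label{eq:cost}
\E\sup_{p\in\cP}\frac1N\sum_n\gamma_n\sqrt{v_n}\,p(\s_{[n]})\le r.
\end{equation}
Indeed, if $q\in\Lambda$ covers $p$, then $\frac1N\sum_n(p-q)^2(\s_{[n]})\le\xi/2$, because $|p-q|\le2$. By Cauchy--Schwarz, replacing $\cP$ with $\Lambda$ lowers the expectation by at most $\sqrt{\xi/2}$. Given the samples and weights, what remains is a maximum of $|\Lambda|$ centered Gaussians with variances at most $1/N$. Its expectation is at most $\E\sqrt{2\log|\Lambda|/N}\le\sqrt{2\log M^\dagger/N}$.

\medskip\noindent\emph{Step 2: merging weights.}
Put $k=k(u)$, and write $u=v+w$, where $v$ and $w$ have disjoint supports of sizes $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. Let $\alpha,\beta$ be independent uniform permutations, independent of all samples, and set $u'_n:=v_{\alpha(n)}+w_{\beta(n)}$. We claim that
\begin{equation}\label{eq:merge}
G(u)\le\E G(u')+4r,\qquad \E k(u')\le k-\frac{(k-1)^2}{4N}.
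\end{equation}
The second inequality holds because the two permuted supports share $\lfloor k/2\rfloor\lceil k/2\rceil/N$ points on average.

For the first, take independent samples $\bZ,\widetilde\bZ,\bZ'$, and match each of $\bZ$ and $\widetilde\bZ$ with $\bZ'$. Let $\mathbf y_n$ and $\tilde{\mathbf y}_n$ be the two partners of $\z'_n$, and consider
\[
\sup_f\frac1N\sum_n\Big[\gamma_n\sqrt{v_{\alpha(n)}}\,\phi(f,\mathbf y_n)+\tilde\gamma_n\sqrt{w_{\beta(n)}}\,\phi(f,\tilde{\mathbf y}_n)\Big].
\]
Conditionally on the samples, composing $\alpha$ and $\beta$ with the matchings leaves them independent and uniform, and the reindexed Gaussians remain i.i.d. The weights attached to the $2N$ i.i.d.\ points of $\bZ$ and $\widetilde\bZ$ are therefore independent of those points. Hence this supremum has expectation $G_2(u)$.

Now replace both $\phi(f,\mathbf y_n)$ and $\phi(f,\tilde{\mathbf y}_n)$ by $f(\z'_n)$. By \eqref{eq:cost} and Gaussian symmetry, the expectation drops by at most $2r$. Given $\alpha$ and $\beta$, the coefficients of $f(\z'_n)$ in the sum are independent centered Gaussians with variances $u'_n$. Thus $G_2(u)\le\E G_1(u')+2r$. Matching two independent ghost samples with a single $\bZ$ gives $G_1(u)\le\E G_2(u')+2r$ in the same way. Adding the two inequalities proves \eqref{eq:merge}.

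\medskip\noindent\emph{Step 3: iteration.}
Start from $u^{(0)}=(1,\dots,1)$ and repeat Step 2 with fresh permutations to obtain $u^{(1)},u^{(2)},\dots$. Put $x_j:=\E[k(u^{(j)})-1]/N\in[0,1]$. By \eqref{eq:merge} and Jensen's inequality, $x_{j+1}\le x_j-x_j^2/4$, so $x_j\le4/(j+4)$ by induction. Hence, for $j\ge1$,
\[
G(u^{(0)})\le4jr+2\sqrt{x_j+1/N}\le4jr+\frac4{\sqrt j}+\frac2{\sqrt N}.
\]
If $r\le1$, take $j=\lceil r^{-2/3}\rceil$ and use $N^{-1/2}\le r$ to get $G(u^{(0)})\le14r^{1/3}$. If $r>1$, the same bound follows from $G\le2$.

Write $\gamma_n=\sigma_n|\gamma_n|$ and recall that $\E|\gamma_n|=\sqrt{2/\pi}$. Lemma~\ref{lem:sym} and Jensen's inequality give
\[
\E D\le2\,\E W\le\sqrt{2\pi}\;\E\sup_p\frac1N\sum_n\gamma_np(\s_n)\le\sqrt{2\pi}\,G(u^{(0)})\le36r^{1/3}.
\]
Changing one of the $2N$ sample points changes $D$ by at most $1/N$. By McDiarmid's inequality, $D\le36r^{1/3}+\sqrt{\log(2/t)/N}$ with probability at least $1-t/2$. The theorem now follows from \eqref{eq:transfer}.\hfill$\blacksquare$

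\subsection{Proof of Proposition \ref{pro:false}}

All three examples lie on a line, which can be embedded in any $\mathbb R^K$.

For (i) and (ii), take $\mathcal Z=\{0,1\}$, $\mathrm P=\delta_0$, $\mathrm V(\cdot\,|\,z)=\delta_1$, $\xi=4$, $t=1/2$ and $N\ge100$. On every sample pair, $p_f$ equals $f(0)-f(1)=\mu(p_f)=\R f-\R_\nu f$. Also, $\sqrt{32\log(4)/N}<1$.

\medskip\noindent(i) Let $\F$ consist of the function $z\mapsto z$. Then $M^\dagger=1$ and $\Delta=\Omega_\nu=-1$, whereas $B_{32}(M^\dagger)<-3$.

\medskip\noindent(ii) Let $\F$ consist of the functions $z$, $0$ and $1-z$. Their difference functions take the values $-1$, $0$ and $1$ on the sample pairs, so the only minimum cover of radius $1$ is $\{0\}$. Thus $M^\dagger=1$, $\Omega_\nu=0$ and $\Delta=1>B_{32}(M^\dagger)$.

\medskip\noindent(iii) Let $\mathcal Z=[0,2)$, let $\mathrm P$ be uniform on $[0,1)$, and let $\mathrm V(\cdot\,|\,z)$ be the point mass at $z+1$ modulo $2$. Take $\xi=0.96$ and $N$ a large multiple of $100$. The countable class $\F$ consists of $f_0=\mathbf 1_{[0,1)}$ and the functions
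\[
f_A=|\mathbf 1_{[1,2)}-\mathbf 1_A|,
\]
where $A\subset[0,2)$ is a finite union of intervals with rational endpoints and has measure $0.001$. The function $f_0$ gives $\Delta=1$, while $\mu(p_{f_A})=-0.999$ for every $A$.

Almost surely the $2N$ points $z'_n$ and $z_n+1$ are distinct, and $A$ can contain any prescribed subset of them while avoiding the rest. The functions $p_{f_A}$ therefore realize every vector of $\{-1,0,1\}^N$ on $\bS^\dagger$. If a minimum cover contains $p_{f_0}$, replace it by some $p_{f_A}$ with the same values on $\bS^\dagger$. For the resulting minimum cover, $\Omega_\nu=-0.999$.

We next cover $\{-1,0,1\}^N$ at radius $0.24$. A vector with at most $0.24N$ zeros is within this distance of $\{-1,1\}^N$. For any other vector, averaging over the $N$ cyclic blocks of length $0.31N$ yields a block with at most $0.76\cdot0.31N<0.24N$ nonzero entries. Setting that block to zero moves the vector by less than $0.24$. Consequently,
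\[
M^\dagger\le2^N+N\,3^{0.69N}.
\]
Since $\log2<0.69\log3<0.759$, we have $\log(4M^\dagger)\le0.76N$ for large $N$. At $t=1/2$ this gives
\[
B_{32}(M^\dagger)\le-3.996+\sqrt{24.32}<0.94.
\]
As $t\downarrow0$, the left-hand side increases continuously to infinity. For some $t\in(0,1/2)$ we therefore have $B_{32}(M^\dagger)=\xi=0.96<\Delta$.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem[Boucheron et~al.(2013)]{BLM}
S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem[Bouyahia et~al.(2026)]{Bouyahia}
A.~Bouyahia, F.~LeBlanc and M.~Marchand. The geometry of invariant learning: an information-theoretic analysis of data augmentation and generalization. arXiv:2602.14423, 2026.

\bibitem[Chapelle et~al.(2001)]{Chapelle}
O.~Chapelle, J.~Weston, L.~Bottou and V.~Vapnik. Vicinal risk minimization. In \emph{Advances in Neural Information Processing Systems 13}, 2001.

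\bibitem[Chen et~al.(2019)]{Chen}
S.~Chen, E.~Dobriban and J.~H. Lee. A group-theoretic framework for data augmentation. arXiv:1907.10905, 2019.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kingman(1982)]{Kingman}
J.~F.~C. Kingman. The coalescent. \emph{Stochastic Processes and their Applications}, 13:235--248, 1982.

\bibitem[Massart(2000)]{Massart}
P.~Massart. Some applications of concentration inequalities to statistics. \emph{Annales de la Facult\'e des Sciences de Toulouse}, 9:245--303, 2000.

\bibitem[McDiarmid(1989)]{McDiarmid}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Panchenko(2003)]{Panchenko}
D.~Panchenko. Symmetrization approach to concentration inequalities for empirical processes. \emph{Annals of Probability}, 31:2068--2081, 2003.

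\bibitem[Pollard(1984)]{Pollard}
D.~Pollard. \emph{Convergence of Stochastic Processes}. Springer, 1984.

\bibitem[van der Vaart and Wellner(1996)]{VW}
A.~W. van der Vaart and J.~A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Vapnik(1999)]{Vapnik}
V.~Vapnik. \emph{The Nature of Statistical Learning Theory}. Springer, second edition, 1999.

\bibitem[Vapnik and Chervonenkis(1971)]{VC}
V.~Vapnik and A.~Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory of Probability and its Applications}, 16:264--280, 1971.

\bibitem[Zhang et~al.(2018)]{ZHT}
C.~Zhang, M.-H. Hsieh and D.~Tao. Generalization bounds for vicinal risk minimization principle. arXiv:1811.04351, 2018.

\bibitem[Zhu et~al.(2024)]{Zhu}
Y.~Zhu, X.~Cai, Y.~Wang, D.~Miao, Z.~Fu and X.~Luo. Invariance principle meets vicinal risk minimization. arXiv:2407.05765, 2024.

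\end{thebibliography}

\end{document}
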